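# Model-Free Reinforcement Learning with Linear Features: from Policy Cloning to Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to explore an episodic linear Markov decision process (MDP) with $d$ features, $A$ actions and horizon $H$. The optimal $Q$-function has $dH$ parameters, yet the known provably efficient algorithms store $\Omega(d^2)$ numbers. We give an algorithm that uses $\tilde O(dH)$ space and $\tilde O(dAH)$ time per episode. With probability $1-p$, simultaneously for all $\epsilon$, only $\tilde O(Ad^{3.5}H^7/\epsilon^2)$ of its episodes fail to be $\epsilon$-optimal, and its regret over $K$ episodes grows as $\sqrt K$. When $\epsilon$ is given in advance, a variant has a better dependence on $d$ and a bound that is only logarithmic in $A$. No coverage or conditioning assumption is made, and the space is optimal up to logarithmic factors.

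Throughout, $\tilde O(\cdot)$ hides polylogarithmic factors in all parameters, including $1/p$.

## 1 Introduction

A reinforcement learning (RL) agent must explore an unknown environment while it collects rewards. Model-based agents estimate the transitions, whereas model-free agents keep little more than a value function. In RL theory this distinction is formalized through space complexity [2, 3]. The basic question is whether efficient exploration fits in the smaller budget.

For tabular MDPs it does. Zhang, Zhou and Ji [1] showed that $O(SA)$ numbers suffice to attain the optimal sample complexity $\tilde O(SA/(\epsilon^2(1-\gamma)^3))$ for small $\epsilon$, with $S$ states and discount factor $\gamma$. Later work gave optimal model-free methods for regret [4], for simulators [5] and for average reward [6].

The main appeal of model-free methods, however, lies in problems too large for a table. We therefore ask the same question for linear MDPs [7], the standard model of RL with function approximation. Here the analogue of a $Q$-table is one weight vector per step, or $dH$ numbers in total.

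Existing algorithms exceed this budget. LSVI-UCB [7] and its minimax-optimal refinement [8] store $d\times d$ covariance matrices and all past transitions. Zanette and Wainwright [9] replace the transitions by stored policies. This makes the space essentially independent of the number of episodes, but it is still $\tilde O(d^3H^2)$. To our knowledge, no algorithm with $o(d^2)$ space was known to have polynomial sample complexity in general linear MDPs.

### 1.1 Our Results

We show that linear space suffices.

**Theorem 1.** *On every linear MDP, with probability at least $1-p$, the policy $\pi^k$ played by* UCB-Clone *in episode $k$ satisfies*
$$v^*-v(\pi^k)\le \tilde O\Big(\sqrt{Ad^{3.5}H^7/k}\Big)\qquad\text{for all }k\ge1 .$$
*On this event its $\epsilon$-sample complexity is $\tilde O(Ad^{3.5}H^7/\epsilon^2)$ for every $\epsilon$, and its regret is $\tilde O(\sqrt{Ad^{3.5}H^7K})$ for every $K$. In episode $k$ it stores $O(dH\ln(2AdHk/p))$ numbers and performs $\tilde O(dAH)$ operations.*

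Up to logarithms, this is the time needed to read the features of the visited states.

The proof has two main ingredients. The first is an optimistic regression routine that gives elliptical confidence widths without forming a matrix. The second is a way to replace the whole replay buffer by logarithmically many *cloned* policies, each with $dH$ parameters.

For a known target accuracy, a simpler variant does better.

**Theorem 2.** *Given $\epsilon\in(0,H]$ and $p$, there is an algorithm with $\tilde O(dH)$ space that, with probability at least $1-p$, commits to a deterministic $\epsilon$-optimal policy after*
$$\tilde O\left(\frac{\min\{A,d\}\,d^3H^6+d^2H^7}{\epsilon^2}\right)$$
*episodes. Its time per episode is $\tilde O(dAH)$ if $A\le d$, and polynomial otherwise.*

For bounded $A$, this matches the $d^3/\epsilon^2$ dependence of LSVI-UCB. The space in both theorems is nearly optimal.

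**Proposition 3.** *Let $d$ be even and $A=2$. For every algorithm that keeps at most $dH/16$ bits between episodes, there is a linear MDP on which it never plays an $H/4$-optimal policy.*

Appendix E proves this and shows that words of logarithmic length suffice in Theorem 1. Efficient exploration in linear MDPs thus has space complexity $\tilde\Theta(dH)$ bits.

Our results have three limitations. The powers of $d$ and $H$ are not minimax optimal. Theorem 1 uses randomized policies and is polynomial in $A$. Finally, episodes must start from a fixed distribution, so the single-trajectory setting of [1] remains open with linear features.

### 1.2 Additional Related Works

Linear space is attainable when exploratory data are supplied [10], and in contextual bandits by reduction to online regression [11]. The form of the guarantee in Theorem 1 follows [12, 13]. Regenerating data from stored policies appears in [9, 14], and these are the closest works to ours.

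Several of our tools are borrowed.

- Estimating uncertainty by regressing on noise from a random initialization appears in [15, 16, 17]. Averaged constant-step least squares is analyzed in [18].
- Imitation by feature matching goes back to [19]. It is shown in [20] that, under linear realizability, matching at the expert's own states preserves the expert's value.
- Our clones play actions with inverse-gap probabilities [11, 21], obtained from heavy-tailed perturbations as in [22]. They are trained by a variant of recursive regularization [23].
- We also use merge-and-reduce [24], the elliptical potential argument [25] and Blackwell's drift argument [26].

## 2 Preliminaries

The state space is countable, and there are $A\ge2$ actions. Each episode starts at an independent $s_1\sim\rho_1$ and lasts $H$ steps. The agent can evaluate a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. The MDP is *linear* if
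$$r_h(s,a)=\langle\phi(s,a),\vartheta_h\rangle\in[0,1],\qquad P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,$$
where $\|\vartheta_h\|\le\sqrt d$ and $\|\sum_{s'}f(s')\mu_h(s')\|\le\sqrt d$ whenever $|f|\le1$. The quantities $\rho_1,\vartheta_h,\mu_h$ are unknown.

A policy may be randomized and may depend on the history of the episode. A *mixture* of policies draws one component at the start of the episode. We write $\phi_h=\phi(s_h,a_h)$. For a policy $\pi$, let $\rho_h^\pi$ be the law of $s_h$ and $v(\pi)$ the expected return. Let $V_h^*$ be the optimal value function and $v^*=\sup_\pi v(\pi)$.

**Definition 1.** If an algorithm plays $\pi^k$ in episode $k$, its *$\epsilon$-sample complexity* is $\sum_{k\ge1}\mathbb I[v^*-v(\pi^k)>\epsilon]$. Its *regret* is $\sum_{k\le K}(v^*-v(\pi^k))$.

**Normalization.** From now on we divide all rewards by $H$, so that returns lie in $[0,1]$. For every $f$ with values in $[0,1]$, we then have $r_h+P_hf=\langle\phi,\theta\rangle$ for some $\theta$ with $\|\theta\|\le2\sqrt d$.

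## 3 Technical Overview

**Confidence widths without a matrix.** Averaged stochastic gradient descent is linear in its initial point and its labels. We run a second copy on the same features, with a Gaussian initial point and Gaussian labels. At any query, the output of this copy has the scale of the first copy's error. A median of logarithmically many such pairs gives an upper confidence bound. This requires the data to be independent of the Gaussians, so each planning call uses fresh episodes.

**Regenerating data by cloning.** The fresh episodes must cover everything explored so far. Storing all $\tilde O(dH)$ earlier policies would take quadratic space. In a linear MDP, however, the law of $s_{h+1}$ depends on the policy only through the vector $\mathbb E\phi_h$. A policy with $d$ parameters per step can match this vector. It then reproduces the state distributions of any mixture, even one whose actions it cannot represent.

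**Covering the original actions.** Regression depends on second moments of the features, which cloning does not preserve. We choose clones that play each action with probability roughly inverse to its score gap. The expected gap is determined by the state distribution and the mean feature, so cloning preserves it. This bounds the importance weights of the original actions.

**A potential argument that tolerates loss.** Cloning errors have order $\epsilon$, while the relevant eigenvalues have order $\epsilon^2$, so a matrix perturbation bound would fail. We instead merge clones along a binary tree. Each policy passes through logarithmically many clones, and we apply the potential argument to the part of its distribution that survives all of them.

## 4 The UCB-Clone Algorithm

The algorithm runs stages $\ell=1,2,\dots$ with accuracy $\epsilon=2^{-\ell}$. Each stage receives the policy $\pi_0$ returned by the previous one. The first stage receives any constant policy.

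**The parameters.** Put $\iota=C_1\ln(2AdH/(\epsilon p))$. Let $T$ be the least power of two with $T\ge4dH\iota$, and $R$ the least odd integer with $R\ge8\iota$. Set
$$n=\Big\lceil \frac{C_2Ad^{5/2}H^3\iota^5}{\epsilon^2}\Big\rceil,\quad g=\frac{\epsilon}{64\sqrt dH^2\iota^2},\quad N=\Big\lceil\Big(\frac{39\iota}{g}\Big)^2\Big\rceil,\quad J=\lceil\log_2(4A^3N)\rceil .$$
We first fix a large absolute constant $C_2$. We then take the absolute constant $C_1$ large enough that
$$\iota\ge\max\{1+\log_2T,\ J+1,\ \log_2(1+n)\}.$$

**The routine Fit.** Its input is a stream $(x_t,y_t)_{t\le n}$. Start from $\theta_1=0$ and $w_1\sim\mathcal N(0,I)$. With independent $\zeta_t\sim\mathcal N(0,1)$, update
$$\theta_{t+1}=\theta_t+(y_t-\langle x_t,\theta_t\rangle)x_t,\qquad w_{t+1}=w_t+(\zeta_t-\langle x_t,w_t\rangle)x_t .$$
Let $\bar\theta$ and $\bar w$ be the averages of the first $n$ iterates. Return the function
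$$q(x)=\langle x,\bar\theta\rangle+16\sqrt d\,|\langle x,\bar w\rangle| .$$

**The routine Plan$(b)$.** Set $V_{H+1}=0$. For $h=H,\dots,1$, run Fit independently $R$ times. Each run uses $n$ fresh episodes of the policy $b$, with $x=\phi_h$ and $y=r_h+V_{h+1}(s_{h+1})$. Let $Q_h(s,a)$ be the median of the $R$ values $q(\phi(s,a))$, truncated to $[0,1]$, and let $V_h(s)=\max_aQ_h(s,a)$. Return the greedy policy, with ties broken in a fixed order.

**The routine Clone$(\pi)$.** For $\theta\in\mathbb R^d$, let $\sigma_\theta(\cdot\mid s)$ be the law of
$$\arg\max_a\{\langle\phi(s,a),\theta\rangle+\xi_a\},$$
where the $\xi_a\ge0$ are independent and $\mathbb P(\xi_a>x)=1/(1+x)$.

The routine plays $\pi$ and does the following for all $h$ in parallel. Set $z_0=0$. Round $i=0,\dots,J$ uses $\lambda_i=2^i/(AN)$ and $N$ episodes, and starts from $\theta^{(0)}=z_i$. In its $t$-th episode, draw $a'\sim\sigma_{\theta^{(t-1)}}(\cdot\mid s_h)$ without playing it, and set
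$$u_t=\phi(s_h,a')-\phi(s_h,a_h),\qquad \theta^{(t)}=z_i-\frac{u_1+\dots+u_t}{\lambda_it}.$$
The round ends with $z_{i+1}=\theta^{(N)}$. Put $\theta_h=z_{J+1}$, and return the policy that uses $\sigma_{\theta_h}$ at step $h$.

**Algorithm 1: one stage of UCB-Clone.** To *estimate* a value means to average the returns of $\lceil8\iota/\epsilon^2\rceil$ episodes. First compute an estimate $\hat v_0$ of $v(\pi_0)$. Then, for $j=1,\dots,T$:

1. The memory holds clones $\sigma_D$, indexed by dyadic intervals $D$ of distinct sizes that partition $\{1,\dots,j-1\}$. Set
$$b_j=\sum_D\frac{|D|}{T}\sigma_D+\Big(1-\frac{j-1}{T}\Big)\pi_0,\qquad \pi_j=\mathrm{Plan}(b_j).$$
2. For $c=\epsilon,2\epsilon,4\epsilon,\dots,1$, estimate the value of $c\pi_j+(1-c)\pi_0$. Stop when the estimate is below $\hat v_0-\epsilon$ or when $c=1$. Call the last weight $c_j$ and the last mixture $\tilde\pi_j$.
3. Store $\sigma_{\{j\}}=\mathrm{Clone}(\tilde\pi_j)$. While two stored intervals $D,D'$ have equal size, replace their clones by $\sigma_{D\cup D'}=\mathrm{Clone}(\frac12\sigma_D+\frac12\sigma_{D'})$.

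Among the $\pi_j$ with $c_j=1$, return the one with the largest final estimate. If there is none, return $\pi_0$.

**Space and time.** At any moment the algorithm holds at most three greedy policies: $\pi_0$, the current $\pi_j$ and the best so far. Each consists of $2RH$ vectors. It also holds $O(\log T)$ clones of $H$ vectors each, and $O(H)$ working vectors. The total is $O(dH\iota)$ numbers, and an episode takes $O(dAH\iota)$ operations.

## 5 Analysis of Sample Complexity

We analyze one stage and then sum over stages. Lemmas 4 and 5 are proved in Appendix C.

### 5.1 Using Confidence Widths to Bound Suboptimality

The following quantities appear only in the analysis. With $\beta=200\sqrt d$, define
$$\Lambda_h(b)=I+n\,\mathbb E_b[\phi_h\phi_h^\top],\qquad U_b(\pi)=\sum_{h=1}^H\mathbb E_\pi\min\{1,\beta\|\phi_h\|_{\Lambda_h(b)^{-1}}\}.$$

**Lemma 4.** *With probability at least $1-16AHd^{3/2}e^{-\iota}/\epsilon$, the policy $\pi=\mathrm{Plan}(b)$ satisfies $v^*-v(\pi)\le U_b(\pi)+\epsilon/8$.*

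### 5.2 Bounding the Confidence Widths

Call two policies $\sigma,\pi$ *$t$-close* if $|v(\sigma)-v(\pi)|\le t$ and, for all $h$,
$$\|\rho_h^\sigma-\rho_h^\pi\|_1\le t,\qquad\|\mathbb E_\sigma\phi_h-\mathbb E_\pi\phi_h\|\le t .$$
Put $\delta=H\sqrt d\,g=\epsilon/(64H\iota^2)$.

**Lemma 5.** *For any policy $\pi$, with probability at least $1-H\iota e^{-\iota}$, the policy $\mathrm{Clone}(\pi)$ is $\delta$-close to $\pi$ and its parameters satisfy $\|\theta_h\|\le6240A\iota^2/g$ for all $h$.*

In the rest of this subsection, assume that this conclusion holds for every call in the stage. For a dyadic interval $D$, let $\bar\pi_D$ be the uniform mixture of the $\tilde\pi_j$ with $j\in D$.

**Lemma 6.** *The policies $\sigma_D$ and $\bar\pi_D$ are $\iota\delta$-close. Moreover, there is $\Gamma=O(AH\sqrt d\,\iota^3)$ such that, for all $D$ and $h$,*
$$\mathbb E_{\bar\pi_D}\big[1/\sigma_{D,h}(a_h\mid s_h)\big]\le\Gamma .$$

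*Proof.* Closeness is preserved by mixtures and obeys the triangle inequality. The tree has at most $\iota$ levels and each adds $\delta$, which gives the first claim.

Let $\theta$ be the step-$h$ parameter of $\sigma_D$, and define
$$\mathrm{gap}_\theta(s,a)=\max_{a'}\langle\phi(s,a'),\theta\rangle-\langle\phi(s,a),\theta\rangle .$$
The first term depends only on $s$ and is bounded in absolute value by $\|\theta\|$. The second is linear in $\phi$. So the expectations of $\mathrm{gap}_\theta(s_h,a_h)$ under $\bar\pi_D$ and $\sigma_D$ differ by at most $2\iota\delta\|\theta\|$.

By Lemma 8(a) in Appendix B, the expectation under $\sigma_D$ is at most $A$, and $1/\sigma_\theta(a\mid s)\le e(A+\mathrm{gap}_\theta(s,a))$. The quantity in the lemma is therefore at most $e(2A+2\iota\delta\|\theta\|)=O(AH\sqrt d\,\iota^3)$. ∎

**Lemma 7.** *Some $j\le T$ satisfies $U_{b_j}(\tilde\pi_j)\le\epsilon/8$.*

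*Proof.* Let $\kappa_{D,h}(s)=\min\{1,\rho_h^{\sigma_D}(s)/\rho_h^{\bar\pi_D}(s)\}$, with value $1$ if the denominator vanishes. Taking minima over the dyadic intervals that contain $j$, define
$$\kappa_{j,h}(s)=\min_{D\ni j}\kappa_{D,h}(s),\qquad\alpha_{j,h}(s,a)=\min_{D\ni j}\sigma_{D,h}(a\mid s),$$
$$X_{j,h}=\frac nT\,\mathbb E_{\tilde\pi_j}\big[\kappa_{j,h}\alpha_{j,h}\phi_h\phi_h^\top\big],\qquad W_{j,h}=I+\sum_{i<j}X_{i,h}.$$
These weights depend on clones built after iteration $j$. This causes no difficulty, because the argument is deterministic.

*Step 1: the fresh data dominate $W_{j,h}$.* For every $D$, $s$ and $a$,
$$\frac1{|D|}\sum_{i\in D}\mathbb P_{\tilde\pi_i}(s_h=s,a_h=a)\,\kappa_{i,h}(s)\alpha_{i,h}(s,a)\le\rho_h^{\bar\pi_D}(s)\kappa_{D,h}(s)\sigma_{D,h}(a\mid s)\le\rho_h^{\sigma_D}(s)\sigma_{D,h}(a\mid s).$$
Thus $\sum_{i\in D}X_{i,h}\preceq\frac{n|D|}{T}\mathbb E_{\sigma_D}[\phi_h\phi_h^\top]$. Summing over the intervals stored at iteration $j$ gives
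$$W_{j,h}\preceq\Lambda_h(b_j).\tag{1}$$

*Step 2: the weights are rarely small.* We have
$$1-\kappa_{j,h}\le\sum_{D\ni j}(1-\kappa_{D,h}),\qquad 1/\alpha_{j,h}\le\sum_{D\ni j}1/\sigma_{D,h}.$$
Also $\mathbb E_{\bar\pi_D}[1-\kappa_{D,h}]\le\|\rho_h^{\sigma_D}-\rho_h^{\bar\pi_D}\|_1\le\iota\delta$. Each of the at most $\iota$ levels of the tree partitions $\{1,\dots,T\}$, so Lemma 6 gives
$$\frac1T\sum_j\mathbb E_{\tilde\pi_j}[1-\kappa_{j,h}]\le\iota^2\delta,\qquad\frac1T\sum_j\mathbb E_{\tilde\pi_j}[1/\alpha_{j,h}]\le\iota\Gamma .$$
By Markov's inequality, each of the following two bounds fails for at most $T/4$ indices:
$$\sum_h\mathbb E_{\tilde\pi_j}[1-\kappa_{j,h}]\le4H\iota^2\delta=\frac\epsilon{16},\qquad\sum_h\mathbb E_{\tilde\pi_j}[1/\alpha_{j,h}]\le4H\iota\Gamma .\tag{2}$$

*Step 3: the potential.* Put $t_j=\sum_h\operatorname{tr}(W_{j,h}^{-1}X_{j,h})$. For $W\succ0$ and $X\succeq0$, we have $\det(W+X)\ge\det(W)(1+\operatorname{tr}(W^{-1}X))$. Since $W_{T+1,h}\preceq(1+n)I$, it follows that
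$$\prod_j(1+t_j)\le(1+n)^{dH}\le2^{dH\iota}.$$
Hence $t_j>1$ for at most $dH\iota\le T/4$ indices.

Choose $j$ that satisfies (2) and $t_j\le1$. By (1) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
U_{b_j}(\tilde\pi_j)&\le\sum_h\mathbb E_{\tilde\pi_j}[1-\kappa_{j,h}]+\beta\sum_h\mathbb E_{\tilde\pi_j}\big[\kappa_{j,h}\|\phi_h\|_{W_{j,h}^{-1}}\big]\\
&\le\frac\epsilon{16}+\beta\Big(\sum_h\mathbb E_{\tilde\pi_j}\frac{\kappa_{j,h}}{\alpha_{j,h}}\Big)^{1/2}\Big(\frac{Tt_j}n\Big)^{1/2}
\le\frac\epsilon{16}+\beta\sqrt{\frac{4H\iota\Gamma T}{n}} .
\end{aligned}\tag{3}$$
Finally, $\beta^2H\iota\Gamma T=O(Ad^{5/2}H^3\iota^5)$, so the last term is at most $\epsilon/16$ for large $C_2$. ∎

### 5.3 Putting Everything Together

Call a stage *successful* if the conclusions of Lemmas 4 and 5 hold for every call and every value estimate has error at most $\epsilon/4$. By Hoeffding's inequality, an estimate fails with probability at most $2e^{-\iota}$. Each call uses fresh episodes, so all these bounds hold conditionally on the past. For large $C_1$, a union bound shows that the stage fails with probability at most $p\epsilon$. Therefore all stages succeed with probability at least $1-p$.

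Consider a successful stage whose input $\pi_0$ is $2\epsilon$-optimal. This assumption on $\pi_0$ holds trivially for $\ell=1$.

*The output is $\epsilon$-optimal.* Take $j$ from Lemma 7. The functional $U_{b_j}$ is nonnegative and linear in mixtures, so Lemma 4 gives
$$c_j(v^*-v(\pi_j))\le U_{b_j}(\tilde\pi_j)+\epsilon/8\le\epsilon/4 .$$
If $c_j<1$, the stopping rule would imply $c_j(v(\pi_0)-v(\pi_j))>\epsilon/2$, a contradiction. So $c_j=1$ and $\pi_j$ is $\epsilon/4$-optimal. Selecting by estimated values loses at most another $\epsilon/2$. This also establishes the assumption on $\pi_0$ for the next stage.

*Every policy played is $6\epsilon$-optimal.* A weight $c$ is tried only if $c=\epsilon$ or $c/2$ passed the test. In both cases $c(v(\pi_0)-v(\pi_j))\le3\epsilon$. Every mixture in step 2 is therefore $5\epsilon$-optimal. By Lemma 6, every clone is $6\epsilon$-optimal. All other policies played are mixtures of clones and $\pi_0$.

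*Counting episodes.* The length of the stage is
$$O\big(THRn+T(J+1)N+T\iota^2/\epsilon^2\big)=O(Ad^{3.5}H^5\iota^8\,4^\ell).$$
It is also at least $4^\ell$. If episode $k$ lies in stage $\ell$, then $\ell\le1+\log_4k$ and $k\le\tilde O(Ad^{3.5}H^54^\ell)$. Its suboptimality is thus at most $6\cdot2^{-\ell}=\tilde O(\sqrt{Ad^{3.5}H^5/k})$. Multiplying by $H$ undoes the normalization and proves Theorem 1. ∎

# Appendices

## A Comparison with Previous Works

Logarithmic factors are omitted, and rewards are in their original units.

| Algorithm | Guarantee | Space |
|---|---|---|
| LSVI-UCB [7] | regret $\sqrt{d^3H^4K}$ | $d^2H$, plus all transitions |
| LSVI-UCB++ [8] | regret $\sqrt{d^2H^3K}$ for large $K$ | at least $d^2H$, plus all transitions |
| Stabilized $Q$-learning [9] | regret $\sqrt{d^3H^4K}$ | $d^3H^2$ |
| Theorem 1 | regret $\sqrt{Ad^{3.5}H^7K}$ | $dH$ |
| Theorem 2 | $(\min\{A,d\}d^3H^6+d^2H^7)/\epsilon^2$ episodes | $dH$ |
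| Lower bound (Proposition 3) | any sublinear regret | $\Omega(dH)$ bits |

## B Technical Lemmas

Write $\phi(s,\theta)=\sum_a\sigma_\theta(a\mid s)\phi(s,a)$.

**Lemma 8.** *Fix a state $s$.*

*(a) For all $\theta$ and $a$,*
$$\frac1{e(A+\mathrm{gap}_\theta(s,a))}\le\sigma_\theta(a\mid s)\le\frac1{1+\mathrm{gap}_\theta(s,a)} .$$
*In particular, $\sum_a\sigma_\theta(a\mid s)\,\mathrm{gap}_\theta(s,a)\le A$.*

*(b) The map $\phi(s,\cdot)$ is monotone: $\langle\phi(s,\theta)-\phi(s,\theta'),\theta-\theta'\rangle\ge0$.*

*(c) If each score $\langle\phi(s,a),\theta\rangle$ changes by at most $t$ and the same noise is used, the action changes with probability at most $2A^2t$. In particular, $\phi(s,\cdot)$ is $4A^2$-Lipschitz.*

*Proof.* (a) Action $a$ can win only if $\xi_a\ge\mathrm{gap}_\theta(s,a)$. It does win if $\xi_a>\mathrm{gap}_\theta(s,a)+A-1$ and all other noises are at most $A-1$. The latter event has probability $(1-1/A)^{A-1}/(A+\mathrm{gap}_\theta(s,a))$, and $(1-1/A)^{A-1}\ge1/e$.

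(b) Use the same noise for $\theta$ and $\theta'$, add the two optimality inequalities, and take expectations.

(c) A change requires two perturbed scores to be within $2t$ of each other. The noise density is at most $1$, so each of the $\binom A2$ pairs does this with probability at most $4t$. ∎

**Lemma 9.** *Let $Y_0=0,Y_1,\dots,Y_N$ be adapted vectors with $\|Y_t-Y_{t-1}\|\le4$ and $\mathbb E[\langle Y_{t-1},Y_t-Y_{t-1}\rangle\mid\mathcal F_{t-1}]\le0$. For $\iota\ge1$, we have $\|Y_N\|\le13\sqrt{N\iota}$ with probability at least $1-e^{-\iota}$.*

*Proof.* Put $M=13\sqrt{N\iota}$. Stop at time $N$ or when the norm first exceeds $M$. The stopped sum of the inner products is a supermartingale with increments bounded by $4M$. By Azuma's inequality, it is at most $4M\sqrt{2N\iota}$ with probability at least $1-e^{-\iota}$. On this event, the squared norm at the stopping time is at most $16N+8M\sqrt{2N\iota}<M^2$, so the threshold is never crossed. ∎

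## C Missing Proofs in Section 5

### C.1 Proof of Lemma 4

We begin with a single run of Fit.

**Lemma 10.** *Let $(x_t,y_t)$ be i.i.d. with $\|x_t\|\le1$, $\mathbb E[y_t\mid x_t]=\langle x_t,\theta^\circ\rangle$ and $\operatorname{Var}(y_t\mid x_t)\le1$, where $\|\theta^\circ\|\le2\sqrt d$. Put $\Sigma=\mathbb E[x_tx_t^\top]$ and $\Lambda=I+n\Sigma$. For each fixed $x$, with probability at least $3/4$,*
$$0\le q(x)-\langle x,\theta^\circ\rangle\le\beta\|x\|_{\Lambda^{-1}} .\tag{4}$$

*Proof.* Let $\eta_t=y_t-\langle x_t,\theta^\circ\rangle$. The sequences $\theta_t-\theta^\circ$ and $w_t$ obey the same linear recursion, driven by $\eta_t$ and $\zeta_t$ respectively. So there are a vector $a_0$ and scalars $a_t$, depending only on $x,x_1,\dots,x_n$, such that
$$F:=\langle x,\bar\theta-\theta^\circ\rangle=-\langle a_0,\theta^\circ\rangle+\sum_ta_t\eta_t,\qquad Z:=\langle x,\bar w\rangle=\langle a_0,w_1\rangle+\sum_ta_t\zeta_t .$$

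Condition on the features and put $\omega^2=\|a_0\|^2+\sum_ta_t^2$. Then $Z\sim\mathcal N(0,\omega^2)$ is independent of $F$, and $\mathbb EF^2\le4d\omega^2$. If $\omega=0$, both variables vanish. Otherwise $|Z|$ has density at most $1/\omega$, so
$$\mathbb P\big(16\sqrt d\,|Z|<|F|\big)\le\frac{\mathbb E|F|}{16\sqrt d\,\omega}\le\frac18 .$$
Outside this event, $0\le q(x)-\langle x,\theta^\circ\rangle\le32\sqrt d\,|Z|$.

It remains to bound the unconditional moment $\mathbb EZ^2=\mathbb E\omega^2$. Raising the variance of $\zeta_t$ to $2-\|x_t\|^2$ can only increase it. For the modified process $w'_t$, the identity
$$(I-x_tx_t^\top)^2+(2-\|x_t\|^2)x_tx_t^\top=I$$
shows that $\mathbb E[w'_t(w'_t)^\top]=I$ for all $t$. Since later samples are independent of $w'_t$, we get $\mathbb E[w'_{t+i}(w'_t)^\top]=(I-\Sigma)^i$. The second moment matrix of the average is therefore
$$\frac1{n^2}\sum_{t,t'\le n}(I-\Sigma)^{|t-t'|}\preceq\frac2n\sum_{i=0}^{n-1}(I-\Sigma)^i\preceq4\Lambda^{-1}.$$
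The last step uses $\sum_{i<n}(1-\lambda)^i\le\min\{n,1/\lambda\}$ for each eigenvalue $\lambda\in[0,1]$ of $\Sigma$.

By Markov's inequality, $|Z|\le\sqrt{32}\,\|x\|_{\Lambda^{-1}}$ with probability at least $7/8$. As $32\sqrt{32}<200$, (4) follows. ∎

Now fix $h$ and condition on $V_{h+1}$. Lemma 10 applies with $\langle\phi,\theta^\circ\rangle=r_h+P_hV_{h+1}$. By Hoeffding's inequality, the median of $R$ runs violates (4) at a fixed $\phi(s,a)$ with probability at most $e^{-R/8}\le e^{-\iota}$. Let $\mathcal B_h$ be the set of states at which it does so for some action. Outside $\mathcal B_h$,
$$\min\{1,r_h+P_hV_{h+1}\}\le Q_h\le r_h+P_hV_{h+1}+\min\{1,\beta\|\phi\|_{\Lambda_h(b)^{-1}}\}.\tag{5}$$

The greedy policy depends on the data, so we bound the probability of $\mathcal B_h$ under all policies at once. Define measures $\nu_1=\rho_1$ and $\nu_{h+1}(s)=\|\mu_h(s)\|_1$. Every policy $\pi'$ satisfies $\rho_h^{\pi'}\le\nu_h$. Taking $f$ to be the sign of one coordinate of $\mu_h$ shows that this coordinate has $\ell_1$ norm at most $\sqrt d$. Each $\nu_h$ thus has mass at most $d^{3/2}$.

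It follows that $\chi=\sum_h\nu_h(\mathcal B_h)$ has mean at most $AHd^{3/2}e^{-\iota}$. By Markov's inequality, $\chi\le\epsilon/16$ with the probability stated in Lemma 4.

Let $a^*$ be optimal at $(h,s)$. Since $V_h^*\le1$, the left inequality in (5) gives
$$(V_h^*-V_h)_+(s)\le\mathbb I[s\in\mathcal B_h]+P_h(V_{h+1}^*-V_{h+1})_+(s,a^*).$$
Iterating along an optimal policy gives $v^*-\mathbb E_{\rho_1}V_1\le\chi$. Along the greedy policy $\pi$, telescoping and the right inequality in (5) give
$$\mathbb E_{\rho_1}V_1-v(\pi)=\sum_h\mathbb E_\pi[Q_h-r_h-P_hV_{h+1}]\le U_b(\pi)+\chi .$$
Adding the two bounds proves Lemma 4. ∎

### C.2 Proof of Lemma 5

**Matching the features.** Fix $h$ and define
$$G(\theta)=\mathbb E_\pi[\phi(s_h,\theta)-\phi(s_h,a_h)] .$$
By Lemma 8, $G$ is monotone and $4A^2$-Lipschitz. Moreover $\|G\|\le2$, and
$$\langle\theta,G(\theta)\rangle=\mathbb E_\pi\Big[\mathrm{gap}_\theta(s_h,a_h)-\sum_a\sigma_\theta(a\mid s_h)\,\mathrm{gap}_\theta(s_h,a)\Big]\ge-A .\tag{6}$$

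For round $i$, let $z_i^*$ solve $G(z_i^*)=\lambda_i(z_i-z_i^*)$. A solution exists by Brouwer's theorem and is unique by monotonicity. Write $G_i=G(z_i^*)$ and
$$Y_t=\lambda_it(\theta^{(t)}-z_i^*)=\sum_{t'\le t}(G_i-u_{t'}).$$
The increments have norm at most $4$. The conditional mean of $u_t$ is $G(\theta^{(t-1)})$, so monotonicity gives the drift condition of Lemma 9. Put $\tau=13\sqrt{\iota/N}$. With probability at least $1-H\iota e^{-\iota}$, for all steps and rounds,
$$\lambda_i\|z_{i+1}-z_i^*\|\le\tau .\tag{7}$$
Assume (7) from now on.

Since $z_0=0$, (6) gives $\lambda_0\|z_0^*\|^2\le A$. Hence $\|G_0\|^2\le A\lambda_0=1/N\le\tau^2$.

For the next round, let $y=\lambda_{i+1}(z_{i+1}-z_i^*)$, so that $\|y\|\le2\tau$. We have $\lambda_{i+1}(z_{i+1}^*-z_i^*)=y-G_{i+1}$, and monotonicity gives
$$\langle G_{i+1}-G_i,\ G_{i+1}-y\rangle\le0 .$$
Thus $G_{i+1}$ lies in the ball whose diameter joins $G_i$ and $y$. Consequently,
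$$\|G_{i+1}\|\le\tfrac12\big(\|G_i+y\|+\|G_i-y\|\big)\le\sqrt{\|G_i\|^2+4\tau^2},$$
and by induction $\|G_i\|\le2\tau\sqrt{i+1}$.

Using (7) and $\lambda_J\ge4A^2$, we obtain
$$\|G(\theta_h)\|\le\|G_J\|+\tau\le3\tau\sqrt{J+1}\le39\iota/\sqrt N\le g .\tag{8}$$
Also $\|z_{i+1}-z_i\|\le(\tau+\|G_i\|)/\lambda_i\le3\tau(i+1)2^{-i}AN$. Summing over $i$ gives
$$\|\theta_h\|\le12\tau AN=156A\sqrt{\iota N}\le6240A\iota^2/g .$$

**Matching the state distributions.** Let $\sigma$ be the clone. Let $\rho'$ be the law of the next state when $s_h\sim\rho_h^\pi$ and the action is drawn from $\sigma_{\theta_h}$. By linearity,
$$\rho'(s')-\rho_{h+1}^\pi(s')=\langle G(\theta_h),\mu_h(s')\rangle .$$
Testing against the sign of this difference and using (8) gives $\|\rho'-\rho_{h+1}^\pi\|_1\le\sqrt d\,g$.

The laws $\rho_{h+1}^\sigma$ and $\rho'$ arise by applying the same Markov kernel to $\rho_h^\sigma$ and $\rho_h^\pi$. Hence $\|\rho_{h+1}^\sigma-\rho'\|_1\le\|\rho_h^\sigma-\rho_h^\pi\|_1$. By induction,
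$$\|\rho_h^\sigma-\rho_h^\pi\|_1\le(h-1)\sqrt d\,g .$$
Together with (8), this shows that the mean features at step $h$ differ by at most $(h-1)\sqrt d\,g+g\le\delta$. The normalized expected rewards at step $h$ differ by at most $((h-1)\sqrt d\,g+\sqrt d\,g)/H\le\delta/H$. So $\sigma$ is $\delta$-close to $\pi$. ∎

## D Improved Sample Complexity for a Given Accuracy

We prove Theorem 2. Divide the target accuracy by $H$, and round it down to a power of two $\epsilon\le1/2$. Run one stage with an arbitrary constant $\pi_0$. In step 2, set $c_j=1$ and estimate $v(\pi_j)$. Afterwards, play the returned policy forever.

**The case $A\le d$.** When Plan collects data for step $h$, replace $a_h$ by a uniformly random action. Lemma 4 holds with $\Lambda_h(b)$ defined by these data.

In the proof of Lemma 7, take $\alpha_{j,h}=1/A$ and $\Gamma=A$. Step 1 holds with the uniform distribution in place of $\sigma_{D,h}(\cdot\mid s)$, and the second bound in (2) is immediate. By (3), it now suffices to take
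$$n=\lceil C_2\Gamma d^2H^2\iota^2/\epsilon^2\rceil .$$
As in Section 5.3, the output is $\epsilon$-optimal. The number of episodes is
$$\tilde O(THn+TN)=\tilde O\big((\Gamma d^3H^4+d^2H^5)/\epsilon^2\big).\tag{9}$$

**The case $A>d$.** We replace the uniform action by a uniform draw from a short list. At state $s$, scan the actions once, starting with an empty list. Let $M$ denote $I/n$ plus the sum of $\phi(s,a)\phi(s,a)^\top$ over the current list. For each action, compute a number $u$ with
$$u\le\phi(s,a)^\top M^{-1}\phi(s,a)\le2u,$$
and append the action if $u>1$. If the final list is empty, play any action.

Each addition at least doubles $\det M$. A list of length $m$ therefore satisfies $2^m\le(1+nm/d)^d$, so $m\le m_0=O(d\iota)$.

We store only the indices in the list, which suffice to multiply a vector by $M$. To compute $u$, keep the first $n(m+1)$ terms of
$$M^{-1}=\frac1{m+1}\sum_{i\ge0}\Big(I-\frac M{m+1}\Big)^i .$$
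Since $I/n\preceq M\preceq(m+1)I$, these terms capture at least a $1-1/e$ fraction of the quadratic form. The computation takes polynomial time and $O(d\iota)$ space.

After the scan, $\phi(s,a)\phi(s,a)^\top\preceq2M$ for every $a$. With $\Gamma=2m_0$, the sampled action $a'$ thus satisfies
$$\mathbb E[\phi(s,a')\phi(s,a')^\top]\succeq\phi(s,a)\phi(s,a)^\top/\Gamma-I/n\qquad\text{for every }a .$$
Take $\alpha_{j,h}=1/\Gamma$. Step 1 of Lemma 7 then gives $W_{j,h}\preceq\Lambda_h(b_j)+I\preceq2\Lambda_h(b_j)$, which changes only the constant $C_2$. So (9) holds with $\Gamma=O(d\iota)$.

Undoing the normalization multiplies (9) by $O(H^2)$ and proves Theorem 2. ∎

## E Space in Bits

### E.1 Finite Precision

Run a stage of UCB-Clone with absolute precision $e^{-C\iota}$, for a large constant $C$. Except with probability $e^{-\iota}$, all random draws and iterates have magnitude $e^{O(\iota)}$. Words of $O(\iota)$ bits therefore suffice to hold them. We check that rounding preserves the analysis.

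For Plan, let $V_{h+1}$ be the function actually computed, and compare with exact runs of Fit on the same samples. The matrices $I-x_tx_t^\top$ are nonexpansive, so rounding errors accumulate additively. The median and the truncation are also nonexpansive. For large $C$, (5) therefore holds with additional error $\epsilon/(16H)$, and Lemma 4 loses an additional $\epsilon/8$. In Section 5.3, the bound on $c_j(v^*-v(\pi_j))$ becomes $3\epsilon/8$. This is still below $\epsilon/2$, and the output is still $\epsilon$-optimal, with room for rounding the value estimates.

For Clone and the stored clones, couple the rounded and exact computations through the same noise. While their sampled actions agree, their parameters differ by at most $e^{-C\iota}$ times a fixed polynomial in the stage length. By Lemma 8(c) and a union bound, all sampled actions agree except with probability $e^{-\iota}$. These additional failure probabilities are absorbed by increasing $C_1$.

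### E.2 Proof of Proposition 3

Take $S=d/2$ states and two actions, with one coordinate feature for each state-action pair. Let the initial state and all transitions be uniform. At step $h$ in state $s$, one action $z_{h,s}$ earns reward $1$ and the other earns $0$. In the original units, this is a linear MDP with $v^*=H$.

Draw the $z_{h,s}$ independently and uniformly, and fix a policy $\pi$. Its value is
$$v(\pi)=\frac1S\sum_{h,s}\mathbb P_\pi(a_h=z_{h,s}\mid s_h=s).$$
The law of $a_h$ given $s_h=s$ depends only on the $z_{h',\cdot}$ with $h'<h$. Reveal the $z_{h,s}$ in increasing order of $h$. Each summand then lies in $[0,1]$ and has conditional mean $1/2$. By the Azuma–Hoeffding inequality,
$$\mathbb P\big(v(\pi)\ge3H/4\big)\le e^{-SH/8}=e^{-dH/16}.$$

Each memory content at the start of an episode determines one policy, and there are at most $2^{dH/16}$ contents. Since $2^{dH/16}e^{-dH/16}<1$, some choice of $z$ gives all of these policies value below $3H/4$. ∎
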